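# AN EXCLUSION PRINCIPLE FOR MINIMAL SURFACES WITH A FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonnegative local minimizers of $\int\sqrt{1+|Dw|^2}+\lambda|\{w>0\}|$ in an open set $\Omega\subset\mathbb R^N$, $N\ge2$, in the range $\lambda>1$, where no graph can satisfy Young's contact angle law. For $N\le3$ and every $\lambda>1$ we prove an exclusion principle: $w$ takes no value between $0$ and a fixed multiple of the distance to $\partial\Omega$. The free boundary is then locally of class $C^{2,\beta}$, the function $w$ jumps across it, and the jump times the mean curvature equals $\lambda-1$. The threshold $\lambda=1$ is sharp. The same conclusions hold for $4\le N\le7$ if $\lambda>N/2$, and for $N\le6$ if $\lambda>1$ is close to $1$. In every dimension and for every $\lambda>1$, the jump, the regularity and the curvature law hold outside a closed set of Hausdorff dimension less than $N-3$, and at most $N-8$ if $\lambda\ge4$.

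**Keywords:** exclusion principle, free boundaries, minimal surfaces, linear growth

**Mathematics Subject Classification:** 35R35, 49Q05, 49Q20

**Contents**

1. Introduction
2. Setting and main results
3. Proof of the exclusion principle
4. Counterexamples for $\lambda\le1$
5. Application to the regularity of the free boundary

Appendix A. Proof of the flatness lemma

## 1. Introduction

This paper concerns the local minimizers of the non convex functional

$$J(w;U)=\int_U\sqrt{1+|Dw|^2}+\lambda\,|\{w>0\}\cap U|,\qquad w\ge0. \tag{1.1}$$

Bouchitté and Phan [5], in the line of Visintin [16], proved an exclusion principle for non convex problems whose gradient energy is one homogeneous: for suitable boundary data, minimizers omit the values at which the potential exceeds its convex envelope. To show that homogeneity is needed they used the problem

$$\inf_{u\in BV(\Omega)}\Big\{\int_\Omega\sqrt{1+|Du|^2}+\int_{\partial\Omega}|u|\,d\mathcal H^{N-1}-\lambda|\{u=1\}|\Big\}, \tag{1.2}$$

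to which they later devoted [6]. If $u$ solves (1.2), then $w=1-u$ is a local minimizer of (1.1). On a disc they found solutions that take a whole interval of values, and they observed numerically that these solutions jump onto the plateau $\{u=1\}$ exactly when $\lambda>1$ [5, Example 4.2]. We show that this jump is a general phenomenon. It expresses a local exclusion principle which needs no homogeneity, and it leads to a regularity theory for the free boundary.

For $\lambda<1$, (1.1) is the energy of a capillary drop with contact angle $\arccos(1-\lambda)$. This case is a quasilinear version of the Alt–Caffarelli problem [2]. Its free boundary was studied by Caffarelli and Friedman [9]; see [15, 10] for the parametric theory. For $\lambda>1$ a parametric drop would overhang or detach, and the constraint of being a graph becomes active. The surface develops vertical walls, which are not minimal, and the contact angle condition gives way to a relation between the curvature of a wall and its height. To our knowledge, no regularity theory was available in this range.

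Two usual tools are missing. The proof of the monotonicity formula does not apply, because radial cutoffs tilt the walls at a first order cost. Also, although the reflected graph minimizes an anisotropic perimeter, the integrand fails to be differentiable at exactly the normals of the walls, so the theory of [14] does not cover it.

Our main tool is an inequality obtained by deforming the graph vertically (Lemma 3.2). It yields a weighted estimate with an exponent $\gamma(\lambda)$ (Theorem 2.3). Deformations modelled on $w\mapsto\sqrt{(w^2-a^2)^+}$ give $\gamma(\lambda)>3$ as soon as $\lambda>1$. The same inequality forces an exact wall wherever the surface is a Lipschitz graph over a vertical hyperplane. The passage from flat to Lipschitz follows the $\varepsilon$-monotonicity scheme of Caffarelli [7] and Caffarelli–Córdoba [8], with an integral estimate in place of barriers. It is postponed to the Appendix.

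## 2. Setting and main results

Let $\Omega\subset\mathbb R^N$ be open, $N\ge2$. A nonnegative $w\in BV_{\rm loc}(\Omega)$ is a *local minimizer* if $J(w;U)\le J(v;U)$ for all open $U\Subset\Omega$ and all nonnegative $v\in BV_{\rm loc}(\Omega)$ with $\{v\ne w\}\Subset U$. This class is invariant under $w\mapsto w(x_0+r\,\cdot)/r$. Except in Section 4 we assume

$$\delta:=\lambda-1>0 .$$

**Theorem 2.1 (exclusion principle).** *There is an absolute constant $\lambda_0>1$ with the following property. Let $\lambda>1$ and assume one of the conditions*

$$\text{(i) } N\le3;\qquad \text{(ii) } N\le7,\ \lambda>N/2;\qquad \text{(iii) } N\le6,\ \lambda<\lambda_0 .$$

*Then there is $c=c(N,\lambda)>0$ such that every local minimizer satisfies*

$$w(x)\notin\big(0,\;c\operatorname{dist}(x,\partial\Omega)\big)\qquad\text{for a.e. }x\in\Omega .$$

*In particular, $w=0$ is the only local minimizer in $\mathbb R^N$.*

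Let $W$ be the open set of points near which $w$ is essentially bounded below by a positive constant. We shall see that $W=\{w>0\}$ up to a null set. In $W$ the function $w$ minimizes area, so it is analytic [12, Ch. 14]. The *free boundary* is $\Omega\cap\partial W$. We call one of its points *regular* if, in a neighbourhood of it and for some $\beta>0$:

- $\partial W$ is a $C^{2,\beta}$ hypersurface with $W$ on one side;
- $w|_W$ extends continuously to $\overline W$, with a positive trace $\ell\in C^{0,\beta}(\partial W)$;
- the mean curvature $H$ of the plateau $\Omega\setminus\overline W$ (the sum of the principal curvatures, positive for a ball) satisfies

$$H\,\ell=\lambda-1. \tag{2.1}$$

The other free boundary points form a relatively closed set $\Sigma\subset\Omega$.

A *profile* is a continuous $\psi:[0,\infty)\to[0,\infty)$ which vanishes on $[0,1]$, is smooth with $\psi'\ge1$ on $[1,\infty)$, and satisfies $\psi(s)=s$ for $s\ge K$, for some $K>1$. Set

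$$\kappa_\psi=\frac{(\psi'-1)^2}{2\psi'},\qquad \gamma(\lambda)=\sup\Big\{\gamma>0:\ \gamma\int_1^\infty\kappa_\psi(s)s^{\gamma-1}ds<\lambda\ \text{ for some profile }\psi\Big\}. \tag{2.2}$$

**Theorem 2.2 (regularity).** *Let $N\ge2$, $\lambda>1$, and let $w$ be a local minimizer. Then*

$$\dim_{\mathcal H}\Sigma\le N-\min\{\gamma(\lambda),8\},$$

*a negative bound meaning that $\Sigma$ is empty. Under any of the conditions* (i)–(iii), *$\Sigma$ is empty.*

Both theorems rest on the following estimate.

**Theorem 2.3.** *For $\lambda>1$ one has $\gamma(\lambda)>3$ and $\gamma(\lambda)\ge2\lambda$. If $0<\gamma<\gamma(\lambda)$ and $w$ is a local minimizer in $B_R$, then*

$$\int_{B_{R/2}\cap\{w>0\}}\frac{dx}{w^\gamma\sqrt{1+|\nabla w|^2}}\le C(N,\lambda,\gamma)\,R^{N-\gamma}. \tag{2.3}$$

**Remark 2.4.** In particular, for $\lambda>1$ and in any domain of dimension two or three, a solution of (1.2) jumps at every interior free boundary point, by the amount $(\lambda-1)/H$. We do not know whether Theorem 2.1 holds for the remaining pairs $(N,\lambda)$ with $\lambda>1$, nor whether the bound in Theorem 2.2 is optimal.

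## 3. Proof of the exclusion principle

Balls of $\mathbb R^N$ are written $B_r$ and balls of $\mathbb R^{N+1}$ are written $\mathbf B_r$. Vectors of $\mathbb R^{N+1}$ are split as $\xi=(\xi^x,\xi^t)$. We refer to [3, 13] for sets of finite perimeter.

### 3.1. The reflected subgraph

Set

$$E=\{(x,t)\in\Omega\times\mathbb R:\ |t|<w(x)\},\qquad G=\partial^*E\cap\{t>0\},\qquad \mu=(\nu^t)^2\,\mathcal H^N\llcorner G,$$

where $\nu$ is the outer normal of $E$. The measure $\nu^t\mathcal H^N\llcorner G$ is the image of Lebesgue measure on $\{w>0\}$ under $x\mapsto(x,w(x))$. Hence $\mu(U\times\mathbb R)\le|U|$, and the left side of (2.3) equals $\int_{B_{R/2}\times\mathbb R}t^{-\gamma}d\mu$.

Let $\varphi(\xi)=|\xi|+\delta|\xi^t|$ and let $P_\varphi$ be the associated perimeter. Then

$$J(w;U)-|U|=\mathcal H^N(G\cap(U\times\mathbb R))+\delta|\{w>0\}\cap U|=\tfrac12P_\varphi(E;U\times\mathbb R). \tag{3.1}$$

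**Lemma 3.1.** *If $w$ is a local minimizer, then $E$ locally minimizes $P_\varphi$ in $\Omega\times\mathbb R$.*

*Proof.* Let $F\Delta E\Subset U\times\mathbb R$, and let $2v(x)$ be the length of the vertical section of $F$ over $x$. By Steiner's inequality, the perimeter of $\{|t|<v\}$ in $U\times\mathbb R$ does not exceed that of $F$. By slicing, $|D_t\mathbf 1_F|(U\times\mathbb R)\ge2|\{v>0\}\cap U|$. So $P_\varphi(F;U\times\mathbb R)\ge2(J(v;U)-|U|)$, and (3.1) concludes. □

Since $|\xi|\le\varphi(\xi)\le\lambda|\xi|$, the standard density estimates hold [4, 13]. We take the open representative of $E$, and write $O$ for the interior of its complement. Then $\partial E=\partial O$ is Lebesgue negligible, and for balls centred on $\partial E$ and contained in the domain,

$$\min\{|E\cap\mathbf B_r|,|O\cap\mathbf B_r|\}\ge c\,r^{N+1},\qquad P(E;\mathbf B_r)\le Cr^N. \tag{3.2}$$

The constants depend only on $N$ and on an upper bound for $\lambda$. As usual, sequences of minimizers subconverge to minimizers, in $L^1_{\rm loc}$ and with locally uniform convergence of the boundaries. This remains true if $\lambda_j\to1$, and the limit then minimizes the ordinary perimeter. We record three consequences.

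**(a)** We have $W=\{x:(x,0)\in E\}$ and $\Omega\cap\partial W=\{x:(x,0)\in\partial E\}$. If $w$ has a positive approximate limit at $x$, then $E$ has density one at $(x,0)$, and $x\in W$ by (3.2). Thus $W=\{w>0\}$ a.e. If $(x,t)\in\partial E$, then (3.2) gives $|\{w>t-r\}\cap B_r(x)|\ge cr^N$. Hence $w$ is locally bounded.

**(b)** Suppose that a $P_\varphi$-minimizer coincides with $W'\times\mathbb R$ in $U\times(-2T,2T)$. Replacing $W'$ by $W''$ for $|t|<T$ gives

$$P(W';U)\le P(W'';U)+\tfrac\lambda T|W'\Delta W''|\qquad\text{if }W'\Delta W''\Subset U. \tag{3.3}$$

**(c)** Let $w_j$ be local minimizers in domains exhausting $\mathbb R^N$, with $E_j\to E_\infty$ and $\mu_j(\mathbf B_R)\to0$ for all $R$. By Cauchy–Schwarz and (3.2), $D_t\mathbf 1_{E_\infty}=0$. So $E_\infty=W_\infty\times\mathbb R$, and $W_\infty$ minimizes perimeter in $\mathbb R^N$ by (3.3).

### 3.2. Vertical deformations

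**Lemma 3.2.** *Let $\psi$ be a profile and let $0\le a\in C^1_c(\Omega)$. Then, with $s=t/a(x)$,*

$$\int_{G\cap\{t\le a\}}\big((\nu^t)^2+\delta\nu^t\big)d\mathcal H^N\le\int_{\{a<t<Ka\}}\Big[\kappa_\psi(s)+\frac{(\psi(s)-s\psi'(s))^2}{2\psi'(s)}|\nabla a|^2\Big]d\mu . \tag{3.4}$$

*Proof.* For $\chi\in C^1_c(\Omega\times(0,\infty))$ and small $\epsilon$, the map $(x,t)\mapsto(x,t+\epsilon\chi)$ sends the subgraph of $w$ to a subgraph with the same positivity set. By (3.1),

$$\int_G\operatorname{div}_G(\chi e_t)\,d\mathcal H^N=0. \tag{3.5}$$

By mollification this holds for Lipschitz $\chi$ with compact support in $\Omega\times(0,\infty)$. It also holds for Lipschitz $\chi$ with compact support in $\Omega\times[0,\infty)$ and vanishing on $\{t=0\}$. Indeed, a cutoff at height $\epsilon$ produces an error at most $C\mathcal H^N(G\cap\operatorname{spt}\chi\cap\{t<\epsilon\})$, which tends to zero.

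Let $F(x,t)=a\psi(t/a)$, with $F=t$ where $a=0$. This function is Lipschitz and vanishes on $\{t\le a\}$. The map $(x,t)\mapsto(x,F)$ is a $C^1$ diffeomorphism of $\{t>a\}$ onto $\{t>0\}$. Its tangential Jacobian on $G$ is $|Y|$, where

$$Y=(\sigma\nu^x-\nu^tq,\ \nu^t),\qquad \sigma=\partial_tF=\psi'(s),\qquad q=\nabla_xF=(\psi-s\psi')\nabla a .$$

Compare $w$ with $v=F(x,w)$, whose positivity set is $\{w>a\}$. Restricting all integrals to $U\times\mathbb R$, with $\operatorname{spt}a\subset U\Subset\Omega$, we get

$$\mathcal H^N(G)+\delta\int_{G\cap\{t\le a\}}\nu^t\le\int_{G\cap\{t>a\}}|Y| . \tag{3.6}$$

Now take $\chi=F-t$ in (3.5). The quantity $1+\operatorname{div}_G(\chi e_t)$ equals $\nu\cdot Y$ on $G\cap\{t>a\}$, and equals $(\nu^t)^2$ a.e. on $G\cap\{t\le a\}$. Therefore

$$\mathcal H^N(G)=\int_{G\cap\{t>a\}}\nu\cdot Y+\int_{G\cap\{t\le a\}}(\nu^t)^2. \tag{3.7}$$

Finally, the inequality $|Y|\le(\sigma^2+|Y|^2)/(2\sigma)$ gives

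$$|Y|-\nu\cdot Y\le\frac{|Y-\sigma\nu|^2}{2\sigma}=(\nu^t)^2\,\frac{(\sigma-1)^2+|q|^2}{2\sigma}.$$

Together with (3.6) and (3.7), this proves (3.4). □

*Proof of Theorem 2.3.* **Step 1: the exponent.** Profiles correspond to smooth compactly supported functions $p=\psi'-1\ge0$ on $[1,\infty)$ with $\int p=1$. We have $\kappa_\psi=p^2/(2+2p)\le p/2$. Concentrating $p$ near $1$ gives $\gamma(\lambda)\ge2\lambda$.

Next consider $p_0(s)=s/\sqrt{s^2-1}-1$, which has integral $1$. The substitution $s=\cosh\theta$ gives

$$3\int_1^\infty\frac{p_0^2}{2+2p_0}\,s^2ds=\frac32\int_0^\infty e^{-2\theta}\cosh\theta\,d\theta=1 .$$

Multiply $p_0$ by a cutoff with values in $[0,1]$ and compact support in $(1,\infty)$, losing a small mass $\epsilon$. Restore this mass by a bump in $[1,2]$ with disjoint support. The resulting profile satisfies $3\int\kappa_\psi s^2ds\le1+6\epsilon<\lambda$. By continuity, the strict inequality in (2.2) holds for some $\gamma>3$.

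**Step 2: the estimate.** By scaling, let $R=1$. Fix a profile satisfying the inequality in (2.2), and a cutoff $\eta\in C^1_c(B_1;[0,1])$ equal to $1$ on $B_{1/2}$. Let $m$ be the image of $\mu\llcorner\{\eta>0\}$ under $(x,t)\mapsto\tau=t/\eta(x)$. Its mass is at most $|B_1|$.

Apply (3.4) with $a=\rho\eta$, where $0<\rho<\rho_1$. Since $(\nu^t)^2+\delta\nu^t\ge\lambda(\nu^t)^2$ on $G$,

$$\lambda\,m((0,\rho])\le\int_{(\rho,K\rho)}\tilde\kappa(\tau/\rho)\,dm(\tau),\qquad\tilde\kappa=\kappa_\psi+C\rho_1^2 .$$

Fix $\rho_1$ so small that $I:=\int_1^K\tilde\kappa(s)s^{\gamma-1}ds<\lambda/\gamma$. Multiply by $\rho^{-\gamma-1}$ and integrate over $(\rho_0,\rho_1)$, where $\rho_0>0$. By Fubini's theorem,

$$\frac\lambda\gamma\int_{\{\tau>\rho_0\}}(\tau^{-\gamma}-\rho_1^{-\gamma})\,dm\le I\int_{\{\tau>\rho_0\}}\tau^{-\gamma}dm .$$

The right side is finite and can be absorbed. Letting $\rho_0\to0$ gives $\int\tau^{-\gamma}dm\le C$, which implies (2.3). □

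### 3.3. Flat points

We say that $E$ is *$\varepsilon$-flat* in $\mathbf B_1$ if there is a unit vector $e\in\mathbb R^N$ such that

$$\mathbf B_1\cap\{x\cdot e<-\varepsilon\}\subset E,\qquad \mathbf B_1\cap\{x\cdot e>\varepsilon\}\subset O .$$

We then take $e=e_N$ and write $x=(y,x_N)$. The next lemma is proved in the Appendix.

**Lemma 3.3.** *There is $\varepsilon_0\in(0,\frac1{100})$, depending only on $N$ and on an upper bound for $\lambda$, with the following property. If $w$ is a local minimizer in $B_1$ and $E$ is $\varepsilon_0$-flat in $\mathbf B_1$, then $E=\{x_N<X(y,t)\}$ in $\{|y|,|x_N|,|t|<\frac14\}$, where $X$ is $3$-Lipschitz.*

**Proposition 3.4.** *Under the assumptions of Lemma 3.3, $W$ is a Lipschitz subgraph in $B_{1/8}$, and $w\notin(0,\rho)$ a.e. in $B_{1/8}$, for some $\rho=\rho(N,\lambda)>0$.*

*Proof.* By (a), $W=\{x_N<X(y,0)\}$ in $B_{1/8}$. The function $X$ is even in $t$ and nonincreasing for $t>0$. So $v=(-\partial_tX)^+$ vanishes for $t<0$. We have to show that it also vanishes for $|y|<\frac18$, $0<t<\rho$.

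**Step 1: $v$ is a subsolution.** Let $\Phi$ be smooth and uniformly convex, with bounded Hessian, and equal to $\sqrt{1+|z|^2}$ for $|z|\le4$. By Lemma 3.1, $X$ minimizes

$$\int\Phi(\nabla X)+\delta|\partial_tX|$$

under $C^1$-small compactly supported perturbations. By convexity it minimizes this functional in $X+H^1_0$.

Replace $|\cdot|$ by a smooth convex function which agrees with it outside $(-\epsilon,\epsilon)$, and let $X_\epsilon$ be the minimizer with the same boundary values. By uniform convexity, $X_\epsilon\to X$ in $H^1$. Moreover $X_\epsilon\in H^2_{\rm loc}$, and $\partial_tX_\epsilon$ solves the linearized equation. The matrix of this equation equals $D^2\Phi(\nabla X_\epsilon)$ wherever $|\partial_tX_\epsilon|>\epsilon$. So $v_\epsilon=(-\partial_tX_\epsilon-\epsilon)^+$ satisfies $\operatorname{div}(D^2\Phi(\nabla X_\epsilon)\nabla v_\epsilon)\ge0$. Caccioppoli's inequality bounds $v_\epsilon$ in $H^1_{\rm loc}$, and in the limit

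$$v\in H^1_{\rm loc},\qquad \operatorname{div}(D^2\Phi(\nabla X)\nabla v)\ge0,\qquad 0\le v\le3 .$$

Fix $|y_0|<\frac18$ and let $D_r=\{|y-y_0|<r,\ |t|<r\}$. Since $v$ vanishes on half of each $D_r$, the weak Harnack inequality [11, Thm 8.18], applied to $\sup_{D_r}v-v$ and iterated, gives

$$\sup_{D_r}v\le Cr^\alpha\qquad(r\le\tfrac1{16}) \tag{3.8}$$

for some $\alpha=\alpha(N)>0$.

**Step 2: $v$ vanishes near $t=0$.** Let $\rho\le\frac1{32}$ and $\rho\le r<R\le2\rho$. Put $L=\rho/(R-r)\ge1$. Choose a profile with $K=R/r$ and $\psi'\le CL$, and take $a=r\,\eta_1(y)\eta_2(x_N)$, with cutoffs valued in $[0,1]$ such that:

- $\eta_1=1$ for $|y-y_0|\le r$, $\eta_1=0$ for $|y-y_0|\ge R$, and $|\nabla\eta_1|\le2/(R-r)$;
- $\eta_2=1$ for $|x_N|\le2\varepsilon_0$, and $\eta_2$ is supported in $(-\frac14,\frac14)$.

On the graph of $X$, for $t>0$, we have $|\nabla a|\le CL$, $\nu^td\mathcal H^N=v\,dy\,dt$ and $\nu^t\le v$. Hence (3.4) and the local maximum principle [11, Thm 8.17] give

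$$\delta\int_{D_r}v\le CL^3\int_{D_R}v^2,\qquad \sup_{D_r}v\le C(R-r)^{-N/2}\Big(\int_{D_R}v^2\Big)^{1/2}.$$

Multiplying these inequalities, we find that $\omega(r)=\rho^{-N}\int_{D_r}v^2$ satisfies

$$\omega(r)\le C\delta^{-1}L^{3+N/2}\,\omega(R)^{3/2}.$$

Iterating along the radii $\rho(1+2^{-k})$ gives $\omega(\rho)=0$, provided $\omega(2\rho)$ is below a constant depending on $N$ and $\delta$. By (3.8), this holds for $\rho=\rho(N,\lambda)$ small. □

### 3.4. Proof of Theorem 2.1

We first choose $\lambda_0$. There are $\lambda_0\in(1,2)$ and $R_0>1$ such that:

> (∗) If $N\le6$, $1<\lambda<\lambda_0$, $w$ is a local minimizer in $B_{R_0}$, and $\partial E$ meets $\mathbf B_{1/R_0}$, then $E$ is $\varepsilon_0$-flat in $\mathbf B_1$.

Here $\varepsilon_0$ corresponds to the upper bound $\lambda\le2$. Indeed, counterexamples with $\lambda_j\to1$ and $R_j\to\infty$ would subconverge to an entire perimeter minimizer in $\mathbb R^{N+1}$ with $0$ on its boundary. Since $N+1\le7$, this is a half-space [12, Ch. 17]. It is even in $t$, hence vertical. This contradicts the lack of flatness.

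By scaling and covering, it suffices to find $c$ such that $|\{0<w<c\}\cap B_{1/4}|=0$ for all local minimizers in $B_1$. Suppose instead that the sets $\{0<w_j<j^{-2}\}\cap B_{1/4}$ have positive measure. In each of them choose a density point $x_j$ with $(x_j,w_j(x_j))\in\partial E_j$, and set $\tilde w_j(x)=j\,w_j(x_j+x/j)$. Then $\partial\tilde E_j$ meets $\mathbf B_{1/j}$, and $0$ is a density point of $\{0<\tilde w_j<1/j\}$. By Proposition 3.4, $\tilde E_j$ is not $\varepsilon_0$-flat in $\mathbf B_1$ for large $j$.

In case (iii) this contradicts (∗). In cases (i) and (ii), Theorem 2.3 applies with some $\gamma>N$. For each $R$ and large $j$ it gives

$$\tilde\mu_j(\mathbf B_R)\le CR^\gamma j^{N-\gamma}\to0 .$$

By (c), a subsequence of $\tilde E_j$ converges to $W_\infty\times\mathbb R$, where $W_\infty$ minimizes perimeter in $\mathbb R^N$ and $0\in\partial W_\infty$. Since $N\le7$, the set $W_\infty$ is a half-space. This is again a contradiction. □

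## 4. Counterexamples for $\lambda\le1$

The condition $\lambda>1$ cannot be weakened, in any dimension $N\ge2$.

**Example 4.1.** Let $0<\lambda<1$ and $\theta=\arccos(1-\lambda)$. We have $\sqrt{1+|z|^2}+\lambda\ge1+z_N\sin\theta$, and $\nabla v=0$ a.e. on $\{v=0\}$. So every $v\ge0$ satisfies

$$J(v;U)\ge|U|+\sin\theta\,D_Nv(U).$$

The right side is unchanged by compactly supported perturbations, and equality holds for $w=x_N^+\tan\theta$. Thus $w$ is a continuous local minimizer in $\mathbb R^N$ which takes all nonnegative values.

**Example 4.2.** Let $\lambda=1$ and $w=\operatorname{arccosh}\max\{1,(x_1^2+x_2^2)^{1/2}\}$. Then $\partial E$ is the product of a catenoid with $\mathbb R^{N-2}$. Being a smooth minimal hypersurface, it minimizes perimeter in small balls.

Let $\Omega$ be a small ball centred on the free boundary. Truncating a competitor at the small height $\sup_\Omega w$ does not increase $J$. So, by (3.1), $w$ is a local minimizer in $\Omega$, and it has no jump. Here $\nu^t=\tanh t$, so the integral in (2.3) is finite exactly when $\gamma<3$.

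## 5. Application to the regularity of the free boundary

### 5.1. The free boundary under a wall

**Proposition 5.1.** *Let $w$ be a local minimizer. Suppose that, in a ball $B\Subset\Omega$, the set $W$ is a Lipschitz subgraph $\{x_N<X_0(y)\}$ and $w\notin(0,2T)$ a.e., where $T>0$. Then every point of $B\cap\partial W$ is regular.*

*Proof.* Write $\mathcal MX=\operatorname{div}\big(\nabla X/\sqrt{1+|\nabla X|^2}\big)$.

**Step 1: $C^{1,\alpha}$ regularity.** By (3.3), $W$ is a $\Lambda$-minimizer of perimeter in $B$, with $\Lambda=\lambda/T$. So $H=\mathcal MX_0$ is bounded, and $X_0\in W^{2,p}_{\rm loc}$ for all $p<\infty$. By slicing, the cylinder $\mathcal C=W\times\mathbb R$ is also a $\Lambda$-minimizer.

Let $F\Delta E\Subset B\times\mathbb R$. The Steiner symmetral of $F\cap\mathcal C$ defines a competitor whose positivity set lies in $W$. By (3.1) and the submodularity of perimeter, computed in a bounded open set containing the perturbation,

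$$P(E)\le P(F\cap\mathcal C)\le P(F)+P(\mathcal C)-P(F\cup\mathcal C)\le P(F)+\Lambda|F\setminus\mathcal C| .$$

Thus $E$ is a $\Lambda$-minimizer of the ordinary perimeter in $B\times\mathbb R$, and a minimizer inside $\mathcal C$.

At a point of $\partial E\cap\partial\mathcal C$, a tangent cone of $E$ is a minimizing cone contained in a half-space. It therefore equals that half-space [12, Thm 15.5], and $\partial E$ is $C^{1,\alpha}$ near the point [13, Part III]. The contact set is

$$\partial E\cap\partial\mathcal C=\{(x,t):x\in\partial W,\ |t|\le\ell(x)\},\qquad \ell(x):=\limsup_{W\ni x'\to x}w(x').$$

The function $\ell$ is upper semicontinuous, locally bounded, and at least $2T$. We regard it as a function of $y$.

Fix $x_0=(y_0,X_0(y_0))\in B$. Near the segment $\{x_0\}\times[0,\ell(y_0)]$ we have $E=\{x_N<X(y,t)\}$, with $X\in W^{2,p}$ for all $p<\infty$. For $t>0$, the function $Z=X_0-X\ge0$ is nondecreasing in $t$, and $\{Z>0\}=\{t>\ell(y)\}$.

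**Step 2: the curvature law.** The generalized mean curvature of $E$ is bounded and vanishes inside $\mathcal C$. It equals $-H$ a.e. on the contact set, because $D^2Z=0$ a.e. on $\{Z=0\}$. The first variation of $\frac12P(E)+\delta|W|$ along a horizontal field $\xi\in C^1_c(B;\mathbb R^N)$ therefore gives

$$\int_{\partial W}(\delta-\ell H)\,\xi\cdot\nu_W\,d\mathcal H^{N-1}=0 .$$

So (2.1) holds a.e., and $0<H_0\le H\le H_1$ near $y_0$.

Let $v=\partial_tZ$. Near $P_0=(y_0,\ell(y_0))$ we now have

$$\operatorname{div}(A\nabla Z)=H\,\mathbf 1_{\{Z>0\}},\qquad\text{and}\qquad \operatorname{div}(A'\nabla v)=0\ \text{ in }\{Z>0\},$$

where $A$ and $A'$ are continuous and uniformly elliptic, with $A(P_0)=A'(P_0)$. Moreover $v>0$ in $\{Z>0\}$. Otherwise, by the strong maximum principle, $v$ would vanish along a vertical segment joining a point of $\{Z>0\}$ to the contact set.

**Step 3: a growth inequality.** We prove that, for some $\beta\in(0,\frac12]$ and $c>0$,

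$$\partial_tZ\ge c\,Z^{1-\beta}\qquad\text{near }P_0. \tag{5.1}$$

The argument adapts a comparison device of Alt [1]. Put $Q=v/Z^{1-\beta}$. We claim that, for suitable $\beta$ and $R$, every $P\in\{Z>0\}$ close to $P_0$ admits a point $P'$ with

$$|P'-P|\le R\sqrt{Z(P)},\qquad Z(P')\ge2Z(P),\qquad Q(P')\le Q(P). \tag{5.2}$$

The constants below, including $\beta$ and $R$, depend only on $N$, $H_0$, $H_1$ and $A(P_0)$.

Suppose that (5.2) fails along $P_j\to P_0$. Set $r_j=\sqrt{Z(P_j)}$ and

$$Z_j(z)=r_j^{-2}Z(P_j+r_jz),\qquad v_j(z)=v(P_j+r_jz)/v(P_j).$$

By Harnack's inequality, $Z_j\le C(1+|z|^2)$. A subsequence converges locally uniformly to some $Z_\infty\ge0$ with $Z_\infty(0)=1$. Writing $\mathcal L=\operatorname{div}(A(P_0)\nabla\,\cdot)$, we have $0\le\mathcal LZ_\infty\le H_1$, and $\mathcal LZ_\infty\ge H_0$ on $\{Z_\infty>0\}$. Harnack's inequality and the gradient estimate, on the ball of centre $z$ and radius $\sqrt{Z_\infty(z)}$, give $|\nabla Z_\infty|^2\le CZ_\infty$.

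Let $V$ be the component of $\{Z_\infty>0\}$ containing $0$. Along a further subsequence, $v_j$ converges locally uniformly in $V$ to some $v_\infty>0$, with $\mathcal Lv_\infty=0$ and $v_\infty(0)=1$. For $\beta$ small and $R\ge1$,

$$\mathcal L(Z_\infty^{1-\beta})\ge(1-\beta)Z_\infty^{-\beta}(H_0-C\beta)\ge c_1R^{-2\beta}\qquad\text{in }V\cap B_R .$$

Hence, for a suitable $c_2>0$, the function $Z_\infty^{1-\beta}-v_\infty-c_2R^{-2\beta}|z|^2$ is a subsolution in $V\cap B_R$. It vanishes at $0$ and has negative upper limit at each point of $\partial V$. So there is $z\in V\cap\partial B_R$ with

$$Z_\infty(z)^{1-\beta}\ge v_\infty(z)+c_2R^{2-2\beta}.$$

If $R$ is large, then $P_j'=P_j+r_jz$ satisfies (5.2) for large $j$. This proves the claim.

Fix a small $z_0>0$. Starting from any $P$ close to $P_0$ with $Z(P)>0$, iterate (5.2) until $Z\ge z_0$. The total displacement is at most $4R\sqrt{z_0}$, so the points stay where the claim applies. The last point lies in a fixed compact subset of $\{Z>0\}$, on which $Q\ge c$. Thus $Q(P)\ge c$, which is (5.1).

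**Step 4: conclusion.** Integrating (5.1) in $t$ gives, for some $r>0$ and all $(y,t)$ near $P_0$,

$$Z(y,t)^\beta\ge c\,\big(t-\max\{\ell(y),\ell(y_0)-r\}\big)^+ .$$

Taking $t=\ell(y_0)$ and $y\to y_0$ shows that $\ell$ is lower semicontinuous at $y_0$, hence continuous there. For $y,y'$ near $y_0$ we may then take $t=\ell(y')$. Since $Z(y',\ell(y'))=0$,

$$c\,(\ell(y')-\ell(y))\le Z(y,\ell(y'))^\beta\le C|y-y'|^\beta .$$

So $\ell\in C^{0,\beta}$. Schauder's estimates for $\mathcal MX_0=\delta/\ell$ give $X_0\in C^{2,\beta}$.

Finally, if $0<t<\ell(y)$, then $X(\cdot,t)=X_0$ near $y$, and so $w\ge t$ in $W$ near $(y,X_0(y))$. Thus the upper limit defining $\ell$ is a limit. □

### 5.2. Proof of Theorem 2.2

By Propositions 3.4 and 5.1 and scaling:

> (∗∗) If $B_r(x)\subset\Omega$ and $r^{-1}(E-(x,0))$ is $\varepsilon_0$-flat in $\mathbf B_1$, then $\Sigma\cap B_{r/8}(x)=\emptyset$.

Together with (∗), this shows that $\Sigma=\emptyset$ in case (iii).

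In general, fix $0<\gamma<\gamma(\lambda)$ and split $\Sigma$ into

$$\Sigma_1=\Big\{x\in\Sigma:\ \limsup_{r\to0}r^{-N}\mu(\mathbf B_r(x,0))>0\Big\},\qquad\Sigma_2=\Sigma\setminus\Sigma_1 .$$

By Theorem 2.3, $\mu_\gamma=t^{-\gamma}\mu$ is a Radon measure on $\Omega\times\mathbb R$. It gives no mass to $\{t=0\}$. At points of $\Sigma_1$ we have

$$\limsup_{r\to0}r^{\gamma-N}\mu_\gamma(\mathbf B_r(x,0))>0 .$$

If $\gamma\ge N$ this is impossible. If $\gamma<N$, the density theorem [3, Thm 2.56] gives $\mathcal H^{N-\gamma}(\Sigma_1)=0$.

At a point of $\Sigma_2$, every blow-up of $E$ has the form $W_\infty\times\mathbb R$ with $W_\infty$ perimeter minimizing, by (c). If $N\le7$, then $W_\infty$ is a half-space, and (∗∗) shows that $\Sigma_2=\emptyset$.

If $N\ge8$ we use Federer's argument [12, Ch. 11]. Suppose that $\mathcal H^d(\Sigma_2)>0$ for some $d>0$. Then there are $x\in\Sigma_2$ and $r_j\to0$ such that the sets $\Sigma^j=r_j^{-1}(\Sigma-x)$ satisfy $\mathcal H^d_\infty(\Sigma^j\cap\overline B_1)\ge c>0$. Pass to a subsequence along which the blow-ups converge to $W_\infty\times\mathbb R$.

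By (∗∗) and the convergence of the boundaries, each point outside the singular set $S$ of $\partial W_\infty$ has a neighbourhood which misses $\Sigma^j$ for large $j$. So every open cover of $S\cap\overline B_1$ eventually covers $\Sigma^j\cap\overline B_1$, and $\mathcal H^d_\infty(S)\ge c$. Since $\dim_{\mathcal H}S\le N-8$, we get $d\le N-8$.

Letting $\gamma\uparrow\gamma(\lambda)$ proves the dimension bound. In cases (i) and (ii) we have $N<\gamma(\lambda)$ and $N\le7$, so $\Sigma_1$ and $\Sigma_2$ are both empty. □

## Appendix A. Proof of the flatness lemma

Put $n=N+1$ and denote points of $\mathbb R^n$ by $p,q$. For $\alpha\le\pi/4$, let $\Gamma_\alpha$ be the open cone of half-angle $\alpha$ about $e_N$. We say that $E$ is *$(\varepsilon,\alpha)$-monotone* in a ball if the ball contains no pair $p\in O$, $q\in E$ with $q-p\in\Gamma_\alpha$ and $|q-p|\ge\varepsilon$. An $\varepsilon_0$-flat set is $(3\varepsilon_0,\pi/4)$-monotone in $\mathbf B_1$.

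### A.1. An estimate for the oscillation of the normal

Let $0\le k\in L^1(\mathbb R^n)$ be supported in $\overline{\mathbf B}_{2\varepsilon}$, and let $0\le\eta\in C^\infty_c(\mathbf B_{1-3\varepsilon})$. Set

$$b(q)=\int_{\partial^*E}k(q-p)\nu(p)\,d\mathcal H^N(p).$$

Let $\nu_q$ be a unit vector with $\nu_q\cdot b(q)=|b(q)|$, and define

$$\mathcal J_k(q)=\int_{\partial^*E}k(q-p)\,d\mathcal H^N(p)-|b(q)|=\frac12\int_{\partial^*E}k(q-p)|\nu(p)-\nu_q|^2d\mathcal H^N(p).$$

**Lemma A.1.** *With $\mathcal R=\int_E\int_Ok(q-p)|\nabla\eta(q)|\,dp\,dq$, one has $\int_E\eta\,\mathcal J_k\,dq\le2\lambda\mathcal R$.*

*Proof.* Both sides are continuous in $k\in L^1$, so we may take $k$ smooth. Let $0\le\zeta\in C_c^\infty(\mathbf B_1)$. Compare $E$ with $E\setminus\{\zeta>s\}$ and with $E\cup\{\zeta>s\}$, and integrate in $s$. The coarea formula gives

$$\int_{\partial^*E}\zeta\varphi(\nu)\le\int_E\varphi(\nabla\zeta),\qquad\int_{\partial^*E}\zeta\varphi(\nu)\le\int_O\varphi(\nabla\zeta). \tag{A.1}$$

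Take $\zeta_1(q)=\eta(q)\int_Ok(q-p)\,dp$ and $\zeta_2(p)=\int_Ek(q-p)\eta(q)\,dq$. Their gradients are

$$\nabla\zeta_1=\eta b+\nabla\eta\int_Ok\,dp,\qquad\nabla\zeta_2=-\int_{\partial^*E}k\,\eta\,\nu\,d\mathcal H^N(q)+\int_Ek\nabla\eta\,dq .$$

Use (A.1) twice, together with the fact that $\varphi$ is a norm bounded by $\lambda|\cdot|$:

$$\int_{\partial^*E}\zeta_2\varphi(\nu)\le\int_O\varphi(\nabla\zeta_2)\le\int_{\partial^*E}\zeta_1\varphi(\nu)+\lambda\mathcal R\le\int_E\eta\,\varphi(b)+2\lambda\mathcal R .$$

The left side equals $\int_E\eta(q)\int_{\partial^*E}k(q-p)\varphi(\nu(p))\,d\mathcal H^N(p)\,dq$. Since $\int k|\nu^t|\ge|b^t|$, we have $\int k\varphi(\nu)-\varphi(b)\ge\mathcal J_k$, and the lemma follows. □

### A.2. Failure of monotonicity forces oscillation

Let $k_\alpha(z)=|z|^{1-n}\mathbf 1_{\Gamma_\alpha\cap\mathbf B_{2\varepsilon}}(z)$.

**Lemma A.2.** *Let $q\in E$ and $\alpha+\theta\le\pi/4$, with $\alpha,\theta>0$. If $E$ is $(\varepsilon,\alpha+\theta)$-monotone in $\mathbf B_{2\varepsilon}(q)$, then*

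$$\int_Ok_\alpha(q-p)\,dp\le C\varepsilon\,\theta^{-n-1}\mathcal J_{k_{\alpha+\theta}}(q).$$

*Proof.* Let

$$S=\{p'\in\partial^*E:\ q-p'\in\Gamma_{\alpha+\theta}\cap\mathbf B_{2\varepsilon},\ |\nu(p')-\nu_q|\ge\theta/8\}.$$

Then $I:=\int_S|q-p'|^{1-n}d\mathcal H^N(p')\le C\theta^{-2}\mathcal J_{k_{\alpha+\theta}}(q)$. It suffices to bound the left side by $C\varepsilon\theta^{1-n}I$.

We use two facts about rays issuing from a point $p_0\notin\partial E$.

- By BV slicing in polar coordinates [3, §3.11], for a.e. direction $\sigma$, a ray which passes from $E$ to $O$ meets $\partial^*E$ in between at a point where $\nu\cdot\sigma>0$. The sign is reversed for a passage from $O$ to $E$.
- The directions of the rays meeting a Borel set $S'\subset\partial^*E$ have measure at most $\int_{S'}|p'-p_0|^{1-n}d\mathcal H^N(p')$.

By monotonicity, the points $p\in O$ which contribute have the form $p=q-s\omega$, with $\omega\in\Gamma_\alpha$ a unit vector and $s<\varepsilon$. We distinguish two cases.

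*Case 1: $\omega\cdot\nu_q\ge\theta/8$.* For a.e. such $\omega$, the segment from $q$ to $p$ contains a point where $\nu\cdot\omega<0$. This point lies in $S$. In polar coordinates, these $p$ contribute at most $\varepsilon I$.

*Case 2: $\omega\cdot\nu_q<\theta/8$.* Normalize the vectors of $\mathbf B_{\theta/8}(\omega-\frac\theta2\nu_q)$. This gives a set of unit vectors $\sigma$, of measure at least $c\theta^{n-1}$, with $\sigma\in\Gamma_{\alpha+\theta}$ and $\sigma\cdot\nu_q<-\theta/8$.

Vectors of the convex cone $\Gamma_{\alpha+\theta}$ have nonnegative scalar products. So every $p'=p-s'\sigma$, with $s'>0$, satisfies

$$q-p'\in\Gamma_{\alpha+\theta},\qquad \max\{|q-p|,|p-p'|\}<|q-p'| . \tag{A.2}$$

By monotonicity $p-\varepsilon\sigma\notin\overline O$, so this point lies in $E$. For a.e. $\sigma$, the segment from $p$ to $p-\varepsilon\sigma$ therefore contains a point where $\nu\cdot\sigma>0$, and this point lies in $S$. Hence

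$$c\theta^{n-1}\le\int_{\{p'\in S:\ (\mathrm A.2)\text{ holds}\}}|p-p'|^{1-n}d\mathcal H^N(p').$$

Multiply by $|q-p|^{1-n}$ and integrate in $p$. For fixed $p'$, the integral of $|q-p|^{1-n}|p-p'|^{1-n}$ over the points $p$ satisfying (A.2) equals $C|q-p'|^{2-n}$, by scaling. Since $|q-p'|<2\varepsilon$, Case 2 contributes at most $C\varepsilon\theta^{1-n}I$. □

### A.3. Proof of Lemma 3.3

Suppose that $E$ is $(\varepsilon,\alpha)$-monotone in $\mathbf B_r$, where $\frac\pi8\le\alpha\le\frac\pi4$, $\frac12\le r\le1$, and $\varepsilon$ is small. Put $\theta=\varepsilon^{1/(2n+4)}$ and

$$M(\alpha',r')=\int_{E\cap\mathbf B_{r'}}\int_Ok_{\alpha'}(q-p)\,dp\,dq .$$

Use Lemma A.2, and then Lemma A.1 with a cutoff between $\mathbf B_{r'}$ and $\mathbf B_{r'+\theta}$. For $\alpha'+\theta\le\alpha$ and $r'+2\theta\le r$, this gives

$$M(\alpha',r')\le C\varepsilon\theta^{-n-2}M(\alpha'+\theta,r'+\theta)\le\varepsilon^{1/4}M(\alpha'+\theta,r'+\theta).$$

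Since $M(\alpha,r-\theta)\le C\varepsilon\le1$, after $m=24n+4$ steps we obtain

$$M\big(\alpha-m\theta,\ r-(m+1)\theta\big)\le\varepsilon^{6n+1}. \tag{A.3}$$

We claim that $E$ is $(\varepsilon^2,\alpha-(m+1)\theta)$-monotone in $\mathbf B_{r-(m+2)\theta}$. Otherwise there is a violating pair $p,q$, and necessarily $|q-p|<\varepsilon$. Let $s=\theta\varepsilon^2/4\ge\varepsilon^3$. All $p'\in\mathbf B_s(p)$ and $q'\in\mathbf B_s(q)$ satisfy $k_{\alpha-m\theta}(q'-p')\ge1$. By (3.2), both $O\cap\mathbf B_s(p)$ and $E\cap\mathbf B_s(q)$ have measure at least $cs^n$. So the left side of (A.3) is at least $c\,\varepsilon^{6n}$, which is impossible for small $\varepsilon$.

Apply the claim successively with $\varepsilon=(3\varepsilon_0)^{2^j}$, $j=0,1,\dots$, starting from $\alpha=\pi/4$ and $r=1$. If $\varepsilon_0$ is small, the total loss of angle is less than $\pi/8$ and the total loss of radius is less than $1/2$. Consequently $(q-\Gamma_{\pi/8})\cap\mathbf B_{1/2}\subset E$ for every $q\in E\cap\mathbf B_{1/2}$. Together with flatness, this gives the required graph, with Lipschitz constant $\cot(\pi/8)<3$. □
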